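# The Price of Optimization Induced Equilibrium Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization induced equilibrium networks (OptEq) are built from proximal layers, so a bound on their Lipschitz constant can be read from their weights. We study what this structure costs: does every small and stable deep neural network (DNN) have a small optimization induced counterpart with a comparable guarantee? The answer is no. We construct a 1-Lipschitz ReLU network of polynomial size on $\mathbb R^d$ with the following property. If a deep OptEq with $n$ neurons and guaranteed Lipschitz constant $\Gamma$ approximates it to a fixed accuracy on the unit ball, then
$$\Gamma\ \ge\ c\,d^{1/3}/\log^{5/6}(n+d).$$
Hence a constant guarantee requires $\exp(\Omega(d^{2/5}))$ neurons, and polynomial size loses a factor $d^{1/3-o(1)}$. The bound is unconditional and holds for every depth and every monotone 1-Lipschitz activation. It also applies to spectrally normalized networks, to solution maps of strongly convex semidefinite programs, and to sum-of-squares certificates. All cases follow from one principle: a small certified model has nearly the same mean on a Gaussian input as on any input with the same low-order moments.

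## 1 Introduction

An implicit model defines its output as the solution of an equation [2]. Several designs make this equation well behaved by construction, including monotone and Lipschitz bounded equilibrium networks [3, 4], convex optimization layers [5], and the OptEq model of Xie et al. [1]. Every OptEq layer is a proximal operator. Convexity then controls how far the equilibrium can move when the input is perturbed.

It is natural to ask whether anything is lost. Xie et al. rewrite an arbitrary feedforward DNN as a deep OptEq. However, its layers are guaranteed to be proximal only after their weights are scaled to norm at most one. For ReLU the scale can be moved into the read-out, but the resulting guarantee may be exponentially worse than the true Lipschitz constant. So the rewriting leaves open whether a small DNN that is stable in fact can be replaced by a small model that is stable by construction.

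Without a size constraint, it can be approximated by such a model. Murari, Furuya and Schönlieb [6, 7] prove density theorems for 1-Lipschitz architectures and ask whether compositions of reflected proximal maps give better quantitative bounds. Goujon [8] uses chains of proximal maps to show that ReLU networks with spectral norms at most one are dense in the 1-Lipschitz maps, with no control on size. The negative results and depth bounds known to us concern particular layer types [9, 10]. Error-correcting codes have been used to make robust classification hard under computational assumptions [11]. In our setting the robust classifier is small and given, and only its certification is hard.

In this paper, we prove that these density theorems have no efficient version, even if a polynomial loss in the Lipschitz constant is allowed. We view a Lipschitz certificate as a cone factorization, in the tradition of extended formulations [12, 13]. That theory gives lower bounds for monotone and input convex networks [14]. Hrubeš [15] relates the nonnegative rank of shifted distance matrices to circuit size. Lee, Raghavendra and Steurer [16] bound semidefinite factorizations of pattern matrices. Here we need such a bound for Euclidean distances, and we obtain it by a different method. Our contributions are as follows.

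- We exhibit a polynomial-size 1-Lipschitz ReLU network that no small deep OptEq can approximate with a comparable guarantee. Redesigning the underlying convex problem does not help, as long as it has a small semidefinite description.
- We show that matching moments suffices to fool every small certified model. The main step writes a smoothed positive semidefinite function as a sum of smoothed squares, with an exponentially small error that does not depend on the dimensions.
- We obtain a classification problem that a small network solves with constant robust radius, while every polynomial-size certified model has certified accuracy at most $\frac12+o(1)$ at radius $d^{-1/3+\varepsilon}$.

## 2 Optimization Induced Models and Their Certificates

### 2.1 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and PSD for positive semidefinite. The letters $c,C$ denote positive absolute constants. For a function $p$ we put $\Delta p=p(x)-p(x')$, and $(a\otimes b)(x,x')=a(x)b(x')$.

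Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$, with law $\gamma$. A random vector $X$ *matches $k$ moments* if $\mathbb E\,p(X)=\mathbb E\,p(Z)$ for all polynomials $p$ of degree at most $k$.

Let $H_\beta$ be the orthonormal Hermite polynomials, and let $\Pi_\ell$ be the orthogonal projection onto degree at most $\ell$. For $\omega\in\mathbb C$, define $T_\omega H_\beta=\omega^{|\beta|}H_\beta$. The Ornstein–Uhlenbeck semigroup is
$$P_tF(x)=T_{e^{-t}}F(x)=\mathbb E\,F\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big).$$
For matrix-valued $F$ we set $\|F\|_p=(\mathbb E\|F(Z)\|_F^p)^{1/p}$.

A *local term* is a nonnegative function $\langle u(x),v(x')\rangle$ with Borel maps $u,v:\mathbb R^d\to\mathbb R^4$. For scalar $p,q$, the product $\Delta p\,\Delta q$ is a local term whenever it is nonnegative everywhere.

**Definition 1 (Certificate).** A function $g:\mathbb R^d\to\mathbb R$ has a *$(\Gamma,N)$-certificate* if, for all $x,x'$,
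$$\Gamma^2\|x-x'\|^2-(g(x)-g(x'))^2=\operatorname{Tr}[\Theta(x)\Phi(x')]+\sum_{i=1}^N M_i(x,x'),\tag{1}$$
where $\Theta,\Phi$ are Borel maps into the $N\times N$ PSD matrices and the $M_i$ are local terms.

Eq. (1) implies that $g$ is $\Gamma$-Lipschitz. The maps in it need not be bounded or efficiently computable. We now show that the usual guarantees have this form.

### 2.2 Deep OptEq

**Assumption 1.** The activation $\sigma$ is nondecreasing and 1-Lipschitz.

A deep OptEq [1] with skip parameter $\alpha\in(0,1]$ is the cyclic system
$$h_l=\sigma(W_lz_{l-1}+U_lx+b_l),\qquad z_l=(1-\alpha)z_{l-1}+\alpha W_l^\top h_l,\qquad z_L=z_0,\tag{2}$$
for $l=1,\dots,L$, with output $g(x)=W_{L+1}z_0$. We take the output to be scalar.

**Assumption 2.** We have $\|W_l\|\le1$ for $1\le l\le L$, with strict inequality for some $l$.

The layers are then proximal operators, the equilibrium is unique, and $g$ is Lipschitz with constant
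$$\Gamma_{\rm eq}=\frac{\alpha\|W_{L+1}\|\sum_{l=1}^L\|W_l\|\|U_l\|}{1-\prod_{l=1}^L(1-\alpha+\alpha\|W_l\|^2)}.\tag{3}$$

We also allow sharper analyses. Since $(1-\alpha)^L<1$, each $z_l$ is a linear function of $h=(h_1,\dots,h_L)$. So Eq. (2) is a special case of the network
$$h=\sigma(Ah+Bx+b)\in\mathbb R^n,\qquad g(x)=\langle w,(x,h)\rangle+w_0.\tag{4}$$
This form also covers feedforward, residual and monotone equilibrium networks. We assume that a Borel solution $h(x)$ exists. Define quadratic forms in $(\xi,\eta)\in\mathbb R^{d+n}$ by
$$Q_0=\Gamma^2\|\xi\|^2-\langle w,(\xi,\eta)\rangle^2,\qquad Q_j=\eta_j\big((A\eta+B\xi)_j-\eta_j\big).$$
The standard semidefinite test for Lipschitz constant $\Gamma$ [17, 4] is
$$Q_0-\sum_{j=1}^n\lambda_jQ_j\succeq0\quad\text{for some }\lambda_j\ge0.\tag{5}$$

**Lemma 1 (Networks).** *Let Assumption 1 hold. Condition (5) gives a $(\Gamma,2n+d)$-certificate. It holds for every $\Gamma>\Gamma_0$ in each of the following cases:*

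1. *a deep OptEq under Assumption 2, with $\Gamma_0=\Gamma_{\rm eq}$;*
2. *a feedforward network, with $\Gamma_0$ the product of its spectral norms;*
3. *a composition of OptEq layers with $U_l=0$ and $\|W_l\|\le1$, placed between two affine maps, with $\Gamma_0$ the product of the norms of those two maps.*

### 2.3 General Underlying Problems

Xie et al. propose to design architectures by modifying the underlying convex problem. The next lemma covers such designs directly. Consider
$$z(x)=\operatorname*{argmin}_{z\in\mathbb R^m}\ \varphi(z)+\frac\mu2\|z\|^2-\langle Ux,z\rangle,\qquad g(x)=\langle w,z(x)\rangle,\tag{6}$$
where $\mu>0$ and $\varphi$ is proper, closed and convex.

**Lemma 2 (Convex Problems).** *Suppose that the epigraph of $\varphi$ is a projection of the solution set of a linear matrix inequality of order $n$. Then $g$ has a $(\|w\|\|U\|/\mu,\ 2n+2m+d)$-certificate.*

Polyhedral constraints, convex quadratics, $\ell_1$ and nuclear norms, and their sums and Moreau envelopes all have small descriptions of this kind.

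**Remark 1.** For ReLU, one can replace (5) by a sum-of-squares proof of degree $D$ from the equations and inequalities that define two copies of the network. Each term of such a proof has the form $\pi(x)\pi'(x')\sum_i(\mathbf m(x)^\top R_i\mathbf m(x'))^2$. Here $\pi,\pi'\ge0$ are products of constraints, and $\mathbf m$ lists the monomials in $(x,h(x))$. The term is the trace pairing of $\pi\mathbf m\mathbf m^\top$ at $x$ with $\pi'\sum_iR_i\mathbf m\mathbf m^\top R_i^\top$ at $x'$. Placing these matrices in diagonal blocks gives a certificate with $N=(n+d)^{O(D)}$.

## 3 A Stable Network with No Small Certified Counterpart

This section states our main result.

**Theorem 1 (Separation).** *There is a constant $\kappa>0$ such that, for infinitely many $d$, some function $f:\mathbb R^d\to\mathbb R$ has the following properties.*

1. *It is 1-Lipschitz, and a feedforward ReLU network with $d^{O(1)}$ neurons computes it exactly.*
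2. *If $g$ has a $(\Gamma,N)$-certificate with $N\ge d$, and $|g-f|\le\kappa$ on the unit ball, then*
$$\Gamma\ge\frac{c\,d^{1/3}}{(\log N)^{5/6}}.$$

By [8], a large enough ReLU network with spectral norms at most one approximates $f$ to any accuracy. So the obstruction is one of size alone. Combining Theorem 1 with Lemmas 1 and 2 gives the following.

**Corollary 1 (Price of an Underlying Problem).** *Under Assumptions 1 and 2, a deep OptEq with $n$ neurons that is within $\kappa$ of $f$ on the unit ball satisfies*
$$2n+d\ \ge\ \exp\big(c\,d^{2/5}\,\Gamma_{\rm eq}^{-6/5}\big).$$
*The same holds for the other networks in Lemma 1, with their respective guarantees. A problem as in Lemma 2 that reaches this accuracy satisfies*
$$\mu\le C\|w\|\|U\|\,d^{-1/3}\log^{5/6}(n+m+d).$$

The bound does not depend on how the neurons are divided into layers, on the state dimension, or on $\alpha$. It also applies to targets that are far from the nonexpansive limit. For example, $d^{-1/4}f$ has Lipschitz constant at most $d^{-1/4}$. Yet a stack of OptEq layers between nonexpansive affine maps needs $\exp(\Omega(d^{1/10}))$ neurons to reproduce it within $\kappa d^{-1/4}$.

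Uniform approximation is not essential. We say that a $(\Gamma,N)$-certified function $g$, with $\Gamma>0$, *certifies radius $R$* at a labelled point $(x,y)$ if $yg(x)\ge\Gamma R$.

**Theorem 2 (Certified Classification).** *For the same $d$ and $f$, there is a distribution of pairs $(x,y)$ with balanced labels $y\in\{\pm1\}$ such that:*

1. *with probability $1-e^{-\Omega(d)}$, we have $\|x\|\le1$ and $y(f(x)-2\kappa)\ge2\kappa$;*
2. *a function with a $(\Gamma,N)$-certificate, $N\ge d$, certifies radius $R>0$ with probability at most*
$$\frac12+\frac{C(\log N)^{5/6}}{R\,d^{1/3}}.$$

## 4 Certified Models and Low-Order Moments

### 4.1 Moment Matching

Both theorems rest on a property shared by all certified models.

**Theorem 3 (Moments Fool Certified Models).** *Let $2\le k\le d\le N$, and let $X$ match $k$ moments. If $g$ has a $(\Gamma,N)$-certificate, then*
$$|\mathbb Eg(X)-\mathbb Eg(Z)|\le C\,\Gamma\sqrt d\;k^{-1/3}(\log N)^{5/6}.$$

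We describe the idea here and give the proof in the appendix. A coupling that keeps $X$ close to $Z$ would prove such a bound for every Lipschitz function, but no such coupling exists in general. We use a signed substitute. For independent $X,Z$, put
$$\mathcal E[M]=\mathbb E\Big[M(X,Z)\sum_{|\beta|\le2\ell}e^{-t|\beta|}H_\beta(X)H_\beta(Z)\Big].\tag{7}$$
This low-degree truncation follows the idea of pseudo-calibration [18], which was applied to linear extended formulations in [19]. The functional $\mathcal E$ has the correct marginals, and it assigns at most $2dt$ to $\|x-x'\|^2$. The key fact is that a certificate can hardly detect its negative part.

**Lemma 3 (Almost Positivity).** *Let $1\le J\le\ell$ be integers, let $X$ match $4\ell$ moments, and set $t=J^{5/3}\ell^{-2/3}$. Let $\Theta,\Phi$ be Borel maps into the PSD matrices of trace at most one, of any common order. Then*
$$\mathcal E\big[\operatorname{Tr}\Theta(x)\Phi(x')\big]\ge-(2J+1)2^{-J/2}.$$

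### 4.2 A Small Network That Is Not Fooled

An unconstrained network can run a decoding algorithm and still be Lipschitz. This lets it detect structure that low-order moments miss.

**Lemma 4 (Decoding Network).** *There is a constant $\theta>0$ such that, for infinitely many $d$, there are a random vector $X$ and a function $F:\mathbb R^d\to\mathbb R$ with the following properties.*

1. *$X$ matches $\lfloor2\theta d\rfloor$ moments, and $\|X\|$ has the same law as $\|Z\|$.*
2. *$F$ is 1-Lipschitz and is computed exactly by a ReLU network of size $d^{O(1)}$.*
3. *With probability $1-e^{-\Omega(d)}$, we have $F(X)\ge\theta^2\sqrt d/2$ and $F(Z)=0$.*

Thus $F$ separates the two means by $\Omega(\sqrt d)$, while Theorem 3 limits a certified model to $O(\Gamma d^{1/6}\log^{5/6}N)$.

## 5 Conclusions

Models that are stable by construction can approximate every Lipschitz function, but they cannot do so efficiently, even when the function is itself a small network. This holds for deep OptEq, for its redesigns with small semidefinite descriptions, and for the standard semidefinite certificates. Our bounds concern the guarantee that a model provides, and its true Lipschitz constant may be smaller. The target function is a worst-case construction. We do not know whether the exponents $1/3$ and $2/5$ are optimal.

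# Appendix

## A Proofs for the Certificates

### A.1 Proof of Lemma 1

Substitute $\xi=\Delta x$ and $\eta=\Delta h$. Each $Q_j$ becomes a product of two scalar increments. It is nonnegative by Assumption 1, so it is a local term. The PSD form in (5) is a sum of $n+d$ squares of linear forms, and each square also becomes a local term. This gives Eq. (1) with $\Theta=\Phi=0$.

Now let $\Gamma>\Gamma_0$. Suppose that $\Sigma\ne0$ is PSD and that $\langle Q_j,\Sigma\rangle\ge0$ for all $j\ge1$. Write $\Sigma$ as the Gram matrix of the rows of two matrices $\xi$ and $\eta$, with $d$ and $n$ rows respectively. By Cauchy–Schwarz, each row satisfies $\|\eta_j\|\le\|(A\eta+B\xi)_j\|$.

In case 1, let $\zeta_l$ be obtained from $\eta$ by the linear map that gives $z_l$ from $h$. Then $\zeta_L=\zeta_0$ and
$$\|\zeta_l\|_F\le(1-\alpha+\alpha\|W_l\|^2)\|\zeta_{l-1}\|_F+\alpha\|W_l\|\|U_l\|\|\xi\|_F.$$
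Going around the cycle gives $\|W_{L+1}\zeta_0\|\le\Gamma_0\|\xi\|_F$. It also shows that $\xi=0$ would force all $\zeta_l=0$, and hence $\eta=0$. In cases 2 and 3, both conclusions follow by passing through the layers once. Thus $\xi\ne0$ and $\langle Q_0,\Sigma\rangle>0$.

Consequently,
$$\max\{\langle Q_0,\Sigma\rangle,-\langle Q_1,\Sigma\rangle,\dots,-\langle Q_n,\Sigma\rangle\}>0$$
on the compact convex set of PSD matrices of trace one. By the minimax theorem, some convex combination $\lambda_0Q_0-\sum_j\lambda_jQ_j$ is positive definite. Increase $\lambda_0$ slightly if it is zero, and divide by it to obtain (5). ∎

### A.2 Proof of Lemma 2

We use the standard factorization argument [12, 13]. Dividing $\varphi$ and $U$ by $\mu$, assume that $\mu=1$. Put $p=Ux$, so that $p-z\in\partial\varphi(z)$ for $z=z(x)$.

Let $\mathcal L(v)\succeq0$ describe the lifted epigraph. Restrict $v$ to the affine hull of its solutions, and compress $\mathcal L$ to its range at a relative interior point. The inequality is now strictly feasible.

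The affine function
$$(z',r')\mapsto r'-\varphi(z)-\langle p-z,z'-z\rangle$$
has minimum zero on the epigraph. By semidefinite duality, it equals $\operatorname{Tr}[\Theta(x)\mathcal L(v)]$ at every lift $v$ of $(z',r')$, for some $\Theta(x)\succeq0$. Let $\Phi(x')=\mathcal L(v)$ for a lift $v$ of $(z(x'),\varphi(z(x')))$. These choices can be made semialgebraically, so they are Borel. Adding the identity with $x,x'$ exchanged gives
$$\langle\Delta p-\Delta z,\Delta z\rangle=\operatorname{Tr}[\Theta(x)\Phi(x')]+\operatorname{Tr}[\Phi(x)\Theta(x')].$$
The right side is one trace pairing of order at most $2n$. Moreover,
$$\|\Delta p\|^2-\|\Delta z\|^2=2\langle\Delta p-\Delta z,\Delta z\rangle+\|\Delta p-\Delta z\|^2,$$
and the last term is a sum of $m$ local terms. Finally, $\|U\|^2\|\Delta x\|^2-\|\Delta p\|^2$ and $\|w\|^2\|\Delta z\|^2-(\Delta g)^2$ are sums of $d$ and $m$ squared increments. Combining these three expressions gives Eq. (1). ∎

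## B Proofs for Moment Matching

### B.1 Auxiliary Lemmas

Let $\Omega=\{\omega\in\mathbb C:|1-\omega^2|<2(1-|\omega|^2)\}$.

**Lemma 5 (Weissler [20]).** *For every $\omega\in\Omega$ and every complex polynomial $S$, we have $\|T_\omega S\|_4\le\|S\|_4$.*

This is the case $p=q=4$ of complex hypercontractivity. For a random sign $\epsilon$, the underlying two-point inequality follows from
$$\mathbb E|a+\epsilon b|^4=|a|^4+|b|^4+4|ab|^2+2\operatorname{Re}(\bar a^2b^2).$$
The lemma also holds for matrix-valued $S$. To see this, apply it to the pairing of $S$ with a standard complex Gaussian matrix and average the fourth powers.

Let $X$ match $4\ell$ moments, and fix a PSD-valued $\Theta$ of trace at most one. Define
$$\Lambda(F)=\mathbb E\operatorname{Tr}\big[\Theta(X)\,(\Pi_{2\ell}F)(X)\big].$$
We have $\|\Theta\|_F\le1$, and $\|\Pi_{2\ell}F\|_F^2$ is a polynomial of degree at most $4\ell$. Therefore
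$$|\Lambda(F)|\le\|F\|_2.\tag{8}$$

The next proof uses the Schwarz lemma on $\Omega$, as in the heat smoothing estimates of [21, 22].

**Lemma 6 (Smoothed Squares).** *Let $S\in L^4(\gamma)$ take real symmetric values. For $r\ge0$ and $0<s\le1$,*
$$\Lambda\big(P_r[(P_sS)^2]\big)\ge-2\|S\|_4^2\,e^{-\ell s^{3/2}/2}.$$

*Proof.* Both sides are continuous in $L^4$, so we may assume that $S$ is a polynomial. Put $p_\omega=\Pi_\ell T_\omega S$ and
$$E(\omega)=\Lambda\big(P_r[(T_\omega S)^2]\big)-\Lambda\big(P_r[p_\omega^2]\big).$$
This is a polynomial in $\omega$. It is divisible by $\omega^{\ell+1}$, because $T_\omega S-p_\omega$ is.

Let $\omega\in\Omega$. By (8) and Lemma 5, the first term has modulus at most $\|T_\omega S\|_4^2\le\|S\|_4^2$. In the second term, $P_r[p_\omega^2]$ has degree at most $2\ell$, so the projection in $\Lambda$ does nothing. Moment matching then gives
$$\big|\Lambda(P_r[p_\omega^2])\big|\le\mathbb E\big(P_r\|p_\omega\|_F^2\big)(X)=\|p_\omega\|_2^2\le\|S\|_4^2.$$
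Hence $|E|\le2\|S\|_4^2$ on $\Omega$.

The substitution $\zeta=(1-\omega)/(1+\omega)$ maps $\Omega$ onto the sector $|\arg\zeta|<\pi/3$. So
$$\chi(\omega)=\frac{1-\zeta^{3/2}}{1+\zeta^{3/2}}$$
maps $\Omega$ conformally onto the unit disc, with $\chi(0)=0$. By the Schwarz lemma, $|E(\omega)|\le2\|S\|_4^2|\chi(\omega)|^{\ell}$.

At $\omega=e^{-s}$ we have $\zeta=\tanh(s/2)\ge0.46s$, and so $|\chi(\omega)|\le e^{-2\zeta^{3/2}}\le e^{-s^{3/2}/2}$. At this real point $p_\omega$ is real symmetric. Thus $P_r[p_\omega^2]$ is PSD everywhere, and $\Lambda(P_r[p_\omega^2])\ge0$. The lemma follows. ∎

**Lemma 7 (Peeling Off Squares).** *Let $\Phi$ be PSD-valued with trace at most one. For $s>0$ and an integer $J\ge1$, there are symmetric-valued $S_0,\dots,S_{J-1}$, with $\|S_i\|_F\le1$ everywhere, such that*
$$P_{Js}\Phi=\sum_{i=0}^{J-1}P_{(J-1-i)s}\big[(P_sS_i)^2\big]+\Phi_J,\qquad\|\Phi_J\|_2\le2^{-J/2}.$$

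*Proof.* Starting from $\Phi_0=\Phi$, define
$$S_i=\Phi_i^{1/2},\qquad \Phi_{i+1}=P_s\Phi_i-(P_sS_i)^2.$$
Let $Y,Y'$ be independent copies of $e^{-s}x+\sqrt{1-e^{-2s}}Z$. Then
$$\Phi_{i+1}(x)=\tfrac12\,\mathbb E\big(S_i(Y)-S_i(Y')\big)^2\succeq0,$$
so the recursion is well defined. Also $\operatorname{Tr}\Phi_{i+1}\le P_s\operatorname{Tr}\Phi_i\le1$, which gives $\|S_i\|_F\le1$. The stated identity follows by telescoping.

For PSD matrices $A,B$,
$$\operatorname{Tr}(A-B)^4\le\operatorname{Tr}A^4+\operatorname{Tr}B^4.$$
Indeed, by Weyl's monotonicity theorem, the positive eigenvalues of $A-B$ are dominated by those of $A$, and the positive eigenvalues of $B-A$ by those of $B$. Together with Jensen's inequality, this yields
$$\|\Phi_{i+1}(x)\|_F^2\le\tfrac14\,\mathbb E\operatorname{Tr}\big(S_i(Y)-S_i(Y')\big)^4\le\tfrac12\,\mathbb E\|\Phi_i(Y)\|_F^2.$$
Integrating over $x\sim\gamma$ gives $\|\Phi_{i+1}\|_2^2\le\frac12\|\Phi_i\|_2^2$. Since $\|\Phi_0\|_2\le1$, the proof is complete. ∎

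### B.2 Proof of Lemma 3

Put $s=(J/\ell)^{2/3}\le1$, so that $t=Js$ and $\ell s^{3/2}=J$. By Eq. (7), the quantity to be bounded is $\Lambda(P_t\Phi)$. Expand $P_t\Phi$ by Lemma 7. By Lemma 6, each of the $J$ squares contributes at least $-2e^{-J/2}\ge-2\cdot2^{-J/2}$. By (8), the remainder contributes at least $-2^{-J/2}$. ∎

### B.3 Proof for Theorem 3

We may assume that $\Gamma=1$ and $g(0)=0$. Let $M$ be the left side of Eq. (1), and let $D=\mathbb Eg(X)-\mathbb Eg(Z)$. Set
$$\varepsilon=N^{-C_1},\qquad J=\lceil C_2\log N\rceil,\qquad\ell=\lfloor k/4\rfloor,$$
where $C_1$ and then $C_2$ are large absolute constants. If $\ell<J$, the theorem follows from $|D|\le2\sqrt d$. So assume that $\ell\ge J\ge2$. Take $t$ as in Lemma 3, and put $\delta=(2J+1)2^{-J/2}$.

*Step 1: an upper bound on $\mathcal E[M]$.* We have $\mathcal E[a\otimes b]=\mathbb E[a(X)(\Pi_{2\ell}P_tb)(X)]$. Moment matching therefore gives
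$$\mathcal E[a\otimes1]=\mathbb Ea(X),\qquad\mathcal E[1\otimes b]=\mathbb Eb(Z),\qquad|\mathcal E[a\otimes b]|\le\|a(X)\|_{L^2}\|b(Z)\|_{L^2}.\tag{9}$$
It also gives $\mathcal E[x_ix_i']=e^{-t}$, so $\mathcal E[\|x-x'\|^2]\le2dt$. With $a=g-\mathbb Eg(X)$ and $b=g-\mathbb Eg(Z)$, Eq. (9) yields
$$\mathcal E[(\Delta g)^2]=D^2+\mathbb Ea(X)^2+\mathbb Eb(Z)^2-2\mathcal E[a\otimes b]\ge D^2.$$
Hence
$$\mathcal E[M]\le2dt-D^2.\tag{10}$$

*Step 2: normalizing the certificate.* Choose one set for $X$ and one for $Z$, each of probability at least $1-\varepsilon$, on which all the maps in Eq. (1) are bounded. Set the maps to zero outside these sets. Every term is nonnegative, so its mean under independent $X,Z$ is at most $\mathbb EM(X,Z)\le2d$.

Let $\bar\Phi=\mathbb E\Phi(Z)$. Almost surely, the range of $\Phi(Z)$ lies in that of $\bar\Phi$. Replace $\Theta$ by $\bar\Phi^{1/2}\Theta\bar\Phi^{1/2}$ and $\Phi$ by $\bar\Phi^{-1/2}\Phi\bar\Phi^{-1/2}$, using the pseudo-inverse. This preserves the pairing for almost every $x'$. Now $\mathbb E\operatorname{Tr}\Theta(X)\le2d$ and $\mathbb E\operatorname{Tr}\Phi(Z)\le N$.

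For each $i$, the functions $M_i(x,\cdot)$ lie in a subspace of $L^1(\gamma)$ of dimension at most four. An Auerbach basis of this subspace gives, outside a fixed null set of $x'$,
$$M_i=\sum_{j\le4}u_{ij}\otimes v_{ij},\qquad\mathbb E|v_{ij}(Z)|\le1,\qquad|u_{ij}(x)|\le\mathbb EM_i(x,Z).$$

Put $K=2N/\varepsilon$. By Markov's inequality, we can shrink the two sets to sets $G,G'$ with
$$\Pr[X\notin G]\le6N\varepsilon,\qquad\Pr[Z\notin G']\le6N\varepsilon,$$
such that all the above identities hold on $G\times G'$, and $\operatorname{Tr}\Theta$, $\operatorname{Tr}\Phi$, $|u_{ij}|$ and $|v_{ij}|$ are at most $K$ there. Let $I=1_G\otimes1_{G'}$.

*Step 3: a lower bound on $\mathcal E[IM]$.* By Lemma 3, the trace term contributes at least $-\delta K^2$.

Fix $i$. Partition $G$ into at most $(3K^2/\varepsilon)^4$ cells, on each of which every $u_{ij}$ varies by at most $\varepsilon/K$. Choose a point $x_V$ in each nonempty cell $V$. By (9), replacing $IM_i$ with
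$$\sum_V1_V\otimes\big(1_{G'}M_i(x_V,\cdot)\big)$$
changes its value under $\mathcal E$ by at most $4\varepsilon$. Each second factor takes values in $[0,4K^2]$, so the scalar case of Lemma 3 applies to each summand. Summing over $i$, we obtain
$$\mathcal E[IM]\ge-\delta K^2-4N\varepsilon-4N\delta K^2(3K^2/\varepsilon)^4.\tag{11}$$

*Step 4: removing the cutoff.* Expanding the squares writes $M$ as a sum of $d+3$ products $a\otimes b$. Since $|g(x)|\le\|x\|$, every factor is bounded by $2(1+\|x\|^2)$. Because $k\ge8$, each factor has $L^4$ norm $O(d)$ under both laws. Eq. (9) and Hölder's inequality give
$$|\mathcal E[M]-\mathcal E[IM]|\le Cd^3(N\varepsilon)^{1/4}.\tag{12}$$

Choose $C_1$ so that $4N\varepsilon+Cd^3(N\varepsilon)^{1/4}\le\frac12$, which is possible since $2\le d\le N$. Then choose $C_2$ so that the terms containing $\delta$ in (11) total at most $\frac12$. It follows that $\mathcal E[M]\ge-1$. By (10), and since $dt\ge1$,
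$$D^2\le2dt+1\le3dt\le C\,d\,k^{-2/3}(\log N)^{5/3}.\qquad∎$$

## C Proofs for the Separation

### C.1 Auxiliary Lemma

We use a standard consequence of algebraic geometry codes. A binary construction of this kind, due to Guruswami, appears in [25].

**Lemma 8.** *Let $\tau=1/48$. For infinitely many $d$, there are a set $\mathcal C\subset\{\pm1\}^d$ and a Boolean circuit $\operatorname{Dec}:\{\pm1\}^d\to\mathcal C$ of size $d^{O(1)}$ such that:*

1. *any $\lfloor\tau d\rfloor$ coordinates of a uniform element of $\mathcal C$ are independent uniform signs;*
2. *$\operatorname{Dec}(v)=a$ whenever $v$ differs from $a\in\mathcal C$ in at most $\tau d$ coordinates.*

*Proof.* Over $\mathbb F_{256}$, there are curves with at least $n+1$ rational points and genus $g_0\le n/10$, for arbitrarily large $n$ [23]. The one-point code of length $n$ and degree $\lfloor n/2\rfloor$ has designed distance $d^*\ge n/2$. Its dual distance is at least $\lfloor n/2\rfloor-2g_0+2\ge3n/10$.

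The basic decoder [24] corrects $\lfloor(d^*-1-g_0)/2\rfloor\ge n/6$ errors, using linear algebra with precomputed matrices. If it does not return a codeword, output a fixed codeword instead. Writing each symbol as eight signs gives $d=8n$ and both properties. ∎

### C.2 Proof of Lemma 4

Put $\theta=\tau/2$ and $\psi(u)=\min\{\theta,(\theta-u)_+\}$. Define
$$D_a(x)=\sum_{i=1}^d\psi(a_ix_i),\qquad F(x)=\frac1{\sqrt d}\max_{a\in\mathcal C}\big(\theta^2d-D_a(x)\big)_+.$$
Each $D_a$ is $\sqrt d$-Lipschitz, so $F$ is 1-Lipschitz.

*The distribution.* Let $X_i=a_i|Z_i'|$, where $a$ is uniform in $\mathcal C$ and $Z'$ is an independent standard Gaussian vector. Any $\lfloor2\theta d\rfloor$ coordinates of $X$ are independent standard Gaussians, and $\|X\|=\|Z'\|$. This proves property 1.

We have $\mathbb E\psi(|Z_i'|)\le\theta^2/\sqrt{2\pi}<0.4\,\theta^2$. By Hoeffding's inequality, $D_a(X)\le\theta^2d/2$ with probability $1-e^{-\Omega(d)}$, and then $F(X)\ge\theta^2\sqrt d/2$.

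If $F(Z)>0$, the sign vector of $Z$ is within Hamming distance $\theta d$ of $\mathcal C$. The Hamming balls of radius $2\theta d$ around the codewords are disjoint, by Lemma 8. So this event has probability at most the ratio of the volumes of the balls of radii $\theta d$ and $2\theta d$, which is $e^{-\Omega(d)}$. This proves property 3.

*The network.* Divide $[0,\theta/2]$ into $2d+1$ equal intervals. For each interval $[r,r']$, build a subnetwork as follows.

1. Clip each $(x_i-r)/(r'-r)$ to $[0,1]$.
2. Apply $\operatorname{Dec}$ to these values, coding the signs $+1,-1$ as $1,0$ and using $\min(u,v)$ and $1-u$ for AND and NOT. Call the outputs $\beta_i$.
3. Return
$$\frac1{\sqrt d}\Big(\theta^2d-\sum_i\big[(\psi(x_i)+\beta_i-1)_++(\psi(-x_i)-\beta_i)_+\big]\Big)_+.$$

All these operations are exact ReLU computations. Call a subnetwork *good* for $x$ if no coordinate of $x$ lies in $(r,r')$. At least $d+1$ subnetworks are good. In a good one, all circuit inputs are Boolean, so the sum in step 3 equals $D_{a'}(x)$ for the decoded codeword $a'$.

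Suppose that $D_a(x)<\theta^2d$ for some $a\in\mathcal C$. Step 1 produces the sign $a_i$ whenever $a_ix_i\ge\theta/2$. Every other coordinate contributes more than $\theta/2$ to $D_a(x)$, so there are fewer than $2\theta d$ of them. Hence $a'=a$. In particular, such an $a$ is unique, and the subnetwork returns $F(x)$. If there is no such $a$, it returns $0=F(x)$.

The median of the $2d+1$ outputs therefore equals $F(x)$ for every $x$. A sorting network of polynomial size computes this median, which proves property 2. ∎

### C.3 Proof for Theorems 1 and 2

Take $X,F$ from Lemma 4, with $d$ sufficiently large, and set
$$f(x)=\frac{F(2\sqrt d\,x)}{2\sqrt d},\qquad\kappa=\frac{\theta^2}{16}.$$
Let $x=X/(2\sqrt d)$ when $y=1$, and let $x=Z/(2\sqrt d)$ when $y=-1$. The first claim of each theorem follows from Lemma 4 and the concentration of $\|Z\|$.

Let $g$ have a $(\Gamma,N)$-certificate with $\Gamma>0$, and let $\tilde g$ be $g/\Gamma$ clipped to $[-R,R]$. The difference
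$$(\Delta g/\Gamma)^2-(\Delta\tilde g)^2=\Delta(g/\Gamma-\tilde g)\,\Delta(g/\Gamma+\tilde g)$$
is a local term. Hence $\tilde g$ has a $(1,N+1)$-certificate, and so does $x\mapsto2\sqrt d\,\tilde g(x/(2\sqrt d))$. Theorem 3 with $k=\lfloor2\theta d\rfloor$ gives
$$\mathbb E[y\tilde g(x)]\le C\,d^{-1/3}(\log N)^{5/6}.$$
If $g$ certifies radius $R$ with probability $p$, the left side is at least $R(2p-1)$. This proves Theorem 2.

Finally, suppose that $|g-f|\le\kappa$ on the unit ball. With probability $1-e^{-\Omega(d)}\ge\frac34$, we then have $y(g(x)-2\kappa)\ge\kappa$. So $g$ is nonconstant, and $\Gamma>0$. The function $g-2\kappa$ has the same certificate as $g$, and it certifies radius $\kappa/\Gamma$ with probability at least $\frac34$. Theorem 2 now gives $\Gamma\ge c\,d^{1/3}(\log N)^{-5/6}$, which proves Theorem 1. ∎
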